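# About strong propagation of chaos for the families of Moran type particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ particles approximating a continuous time Feynman-Kac formula through a Moran or Fleming-Viot selection with bounded rates, on an arbitrary measurable space. In general their ancestral lines are no longer independent in samples larger than $\sqrt N$. We show that independence survives much further if families are taken as the units. For independent or deterministic initial positions, the genealogy of $n$ particles up to time $T$ is within total variation distance $Cn(1+T)/N$ of the genealogy of $n$ individuals sampled from $N$ independent branching processes. The constant depends only on the bound on the rates and on an oscillation ratio of the Feynman-Kac semigroup, which stays bounded in $T$ under the usual mixing condition. The order $nT/N$ is optimal in this class of models, and for $T\ge2$ the condition $nT=o(N)$ is already necessary for the neutral Moran model. For additive rates, independent initial positions and a fixed horizon, we also prove that the genealogy of all the particles has a relative entropy bounded in $N$ with respect to a Poisson forest conditioned only on its final size.

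## 1 Introduction

This article identifies what replaces the strong propagation of chaos of a Moran particle system when too many particles are observed for them to be independent.

Postponing the precise hypotheses to the next section, let $X$ be a time inhomogeneous Markov process on a measurable space $E$ and let $U$ be a bounded potential. The object to be approximated is the flow

$$\eta_t(f)=\frac{\mathbb E\big[f(X_t)\exp\int_0^tU_s(X_s)\,ds\big]}{\mathbb E\big[\exp\int_0^tU_s(X_s)\,ds\big]}.\tag{1}$$

One lets $N$ particles $\xi^1,\dots,\xi^N$ move as independent copies of $X$, except that particle $i$ is replaced by a copy of particle $j\ne i$ at rate $K_t(\xi^i_t,\xi^j_t)/N$, where

$$0\le K_t\le u,\qquad K_t(x,y)-K_t(y,x)=U_t(y)-U_t(x).\tag{2}$$

For $U\ge0$, the choice $K_t(x,y)=U_t(y)$ is the Moran system of Del Moral and Miclo [6]. For $U\le0$, the choice $K_t(x,y)=-U_t(x)$ is the Fleming-Viot system with soft killing. Other kernels, such as $(U_t(y)-U_t(x))_+$, are discussed in [2].

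Del Moral and Miclo proved that $n$ of their particles are within a total variation distance of order $n^2/N$ from independence. This is the order found by Graham and Méléard [11] for Boltzmann models. Since they use no topology, their result applies on path spaces, hence to the ancestral lines used in smoothing. For these lines a product law cannot go further in general: when $K\equiv1$ and $n\gg\sqrt N$, the sample contains relatives with probability tending to one. Yet a smoothing algorithm uses all the lines, and it is the shared ancestry which makes a large genetic sample informative.

There is a natural model which keeps kinship and discards every other dependence. Let $Z$ be the branching system whose individuals move like $X$ and, independently of each other, split in two and die at the respective rates

$$b_t(y)=\int\eta_t(dx)\,K_t(x,y),\qquad d_t(x)=\int K_t(x,y)\,\eta_t(dy).\tag{3}$$

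Start $\xi$ and $Z$ from the same $N$ points, either i.i.d. or deterministic. Our main result, theorem 3.1, says that the genealogies of samples of size $n$ from $\xi_T$ and $Z_T$, including the trajectories along all their branches, are at total variation distance at most

$$C\,\frac{n(1+uT)}{N}.$$

Here $C$ depends only on the ratio $\beta$ defined in (4), which is always finite and is bounded in $T$ under mixing. The admissible sample size thus passes from $o(\sqrt N)$ to $o(N)$, and for mixing models the dependence on the horizon is linear. Theorem 4.1 shows that this order is optimal in the class (2), and that the threshold $nT=o(N)$ is exact for $K\equiv1$ and $T\ge2$.

For $n=N$ the distance need not be small, but a comparison remains. Assume that $K$ is additive, as in the Moran and Fleming-Viot cases, and that the initial positions are i.i.d. Theorem 5.1 then bounds, for fixed $T$ and uniformly in $N$, the relative entropy of the whole genealogy with respect to a Poisson forest conditioned to have $N$ leaves. Under a smoothing condition, satisfied by Brownian mutations on a torus of dimension at most three, it follows that the law of all $N$ positions is contiguous to $\eta_T^{\otimes N}$.

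Let us situate these results.

- Increasing propagation of chaos for genetic algorithms goes back to [7], and expansions in $1/N$ for blocks of fixed size were obtained in [8]. Independence of $o(N)$ particles is known for the positions of strongly mixing discrete time filters [13] and, with sharp rates, for mean field diffusions [17]. In these two results the reference law is a product.
- Moran and branching ancestries are compared in [3], and systems interpolating between the two are studied in [5] through their empirical measures. Decoupled birth and death processes are proposed for phylodynamics in [9]. The genealogical limit theorems of [1, 15, 16] concern one line or samples of fixed size.
- Some constant size models are classically obtained by conditioning a branching process to keep its size at *all* times [10, 14]. We impose no conditioning in theorem 3.1, and only a terminal one in theorem 5.1.

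We know of no earlier total variation approximation of genealogies under general selection which is valid beyond $n=\sqrt N$.

The size of $Z$ fluctuates on the scale $\sqrt N$, so a coupling of the two populations particle by particle is not expected to pass this barrier. We use instead the randomness of the sampling. At time $t$, each particle is kept with the probability that it would have a sampled descendant in $Z$, multiplied by the particle estimate of the normalizing constant. This factor cancels exactly the first order difference between the two generators. The remainder is handled by an integration by parts in the sampling variables and by an energy estimate.

Three ingredients are borrowed: the moment identity of [6], the reduction of a branching process to the lines having sampled descendants (see [19]), and Lambert's representation of a uniform sample as a mixture of Bernoulli samples [18].

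Section 2 presents the setting and section 3 proves the main theorem. Section 4 is devoted to its optimality and section 5 to the whole population.

## 2 The setting

### 2.1 Hypotheses and notations

We work in the framework of [6, section 2.1]. The space $E$ is only measurable. The Markovian family $(\mathbb P_{t,x})$ lives on a set of paths stable under concatenation, the map $(t,\omega)\mapsto X_t(\omega)$ is measurable, and $(t,x)\mapsto\mathbb P_{t,x}$ is a measurable kernel.

We fix $N\ge2$, a horizon $T$, and measurable $U$ and $K$ satisfying (2) with $u>0$. Two initial conditions are allowed.

**(I)** The $\xi^i_0$ are independent with law $\eta_0$.

**(D)** The $\xi^i_0$ are $N$ given points numbered in uniformly random order, and $\eta_0$ is their empirical measure.

In both cases the particles are exchangeable. Put $\tau=1+uT$ and $\bar U_t=U_t-\eta_t(U_t)$. By (2) and (3), we have $b-d=\bar U$ and $|\bar U|\le u$. Define

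$$Q_{s,t}f(x)=\mathbb E_{s,x}\Big[f(X_t)\exp\int_s^t\bar U_r(X_r)\,dr\Big],\qquad \beta=\sup_{s\le t\le T}\ \sup_{x,y}\frac{Q_{s,t}1(x)}{Q_{s,t}1(y)}.\tag{4}$$

Since $\eta_sQ_{s,t}=\eta_t$, we have $\beta^{-1}\le Q_{s,t}1\le\beta$. The ratio $\beta$ does not depend on $\eta_0$ and is at most $e^{uT}$. If the transition kernels of $X$ satisfy $P_{t,t+t_0}(x,\cdot)\ge\epsilon P_{t,t+t_0}(y,\cdot)$ for all $t,x,y$, then $\beta\le e^{2ut_0}/\epsilon$ for every $T$.

Let $\eta^N_t$ be the empirical measure of the particles, and let $x^{i,j}$ be obtained from $x$ by replacing $x_i$ with $x_j$. The estimate of the normalizing constant and the selection generator are

$$W_t=\exp\int_0^t\eta^N_s(\bar U_s)\,ds,\qquad \widehat{\mathcal L}F(x)=\frac1N\sum_{i\ne j}K_t(x_i,x_j)\big(F(x^{i,j})-F(x)\big).$$

The total variation norm is $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$.

### 2.2 Genealogies

Let each individual of $\xi$ and $Z$ carry, besides its position, an independent real Brownian motion started from $0$. This *tag* is copied at births and has no effect on the rates. The *ancestral line* of an individual is the path of positions and tags of its ancestors. Two lines have the same tag exactly until they separate, so a collection of lines determines its genealogical forest.

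By [6, section 5], the process of past trajectories is again a Markovian family of the above type. The particle system built on it is the system of ancestral lines, and $u$ and $\beta$ are unchanged. Thus any statement on positions which holds for all state spaces is also a statement on genealogies.

### 2.3 Differential inequalities

Write $P_{s,t}$ for the semigroup of any finite number of independent copies of $X$. For bounded measurable $f,g$ on $[0,T]\times E^k$, we write $\mathcal Lf\ge g$ if

$$P_{s,t}f_t-f_s\ge\int_s^tP_{s,r}g_r\,dr\qquad(0\le s\le t\le T).$$

Equivalently, $f_t(X_t)-\int_s^t g_r(X_r)\,dr$ is a submartingale from every starting point. We write $\mathcal Lf=g$ in case of equality. By Fubini's theorem and Gronwall's lemma, for bounded $c$ the equation $\mathcal Lf=-cf-g$ is equivalent to

$$f_s(x)=\mathbb E_{s,x}\Big[e^{\int_s^Tc}f_T(X_T)+\int_s^Te^{\int_s^rc}g_r(X_r)\,dr\Big],\tag{5}$$

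where $c$ is integrated along the path. The following rules are all the stochastic calculus we need.

**Lemma 2.1.**

*(a) Let $f,f'$ depend on disjoint sets of coordinates, with $\mathcal Lf\ge g$, $\mathcal Lf'=g'$ and $f'\ge0$. Then $\mathcal L(ff')\ge gf'+fg'$.*

*(b) If $\mathcal Lf=g$, $\mathcal Lf'=g'$ and $\inf f'>0$, then $v=f/f'$ satisfies $\mathcal L(f'v^2)\ge2vg-v^2g'$.*

*(c) Let $F(t,x,w)$ and $G(t,x,w)$ be polynomials in $w$ with bounded measurable coefficients on $[0,T]\times E^N$. Assume that $\mathcal LF\ge G$ for each $w$ in a nondegenerate interval $I$. Let $\sigma\le T$ be a stopping time taking finitely many values, with $W\in I$ on $[0,\sigma]$. Then*

$$\mathbb EF(\sigma,\xi_\sigma,W_\sigma)-\mathbb EF(0,\xi_0,1)\ge\mathbb E\int_0^\sigma\big(G+\widehat{\mathcal L}F+\eta^N_t(\bar U_t)\,w\,\partial_wF\big)(t,\xi_t,W_t)\,dt.$$

*In (a) and (c), equality in the hypothesis gives equality in the conclusion.*

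**Proof.** For (a), fix $s$ and the starting point. By independence, $P_{s,t}(f_tf'_t)=P_{s,t}f_t\cdot P_{s,t}f'_t$. As a function of $t$, the first factor is $\int_s^tP_{s,r}g_r\,dr$ plus a nondecreasing function. The second is nonnegative and Lipschitz, with derivative $P_{s,t}g'_t$. It remains to integrate by parts.

A bounded nonnegative submartingale $M$ satisfies $\mathbb E(M_t-M_s)^2\le\mathbb EM_t^2-\mathbb EM_s^2$. Hence every bounded submartingale is $L^2$-continuous outside a countable set of times. This justifies the limits of Riemann sums below.

For (b), we have $f'v^2=\sup_\lambda(2\lambda f-\lambda^2f')$. So along the process, for $s\le t$,

$$f'_tv_t^2-f'_sv_s^2\ge2v_s(f_t-f_s)-v_s^2(f'_t-f'_s).$$

Sum over a partition, take expectations and let the mesh go to zero.

For (c), write $\widehat{\mathcal L}=Nu(R_t-\mathrm{Id})$ with $R_t$ a Markov kernel. The system is obtained by applying $R_t$ at the times of a Poisson process of rate $Nu$, and it moves freely in between. Fix $w$, condition on these times and use the hypothesis between them. After compensating the Poisson sum of the jumps, we find that $F(t,\xi_t,w)-\int_0^t(G+\widehat{\mathcal L}F)(s,\xi_s,w)\,ds$ is a submartingale.

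Now take a partition $(t_k)$ containing the values of $\sigma$. On each $[t_k,t_{k+1}]\subset[0,\sigma]$, use this submartingale with $w=W_{t_k}$. The rest of the increment is

$$\int_{t_k}^{t_{k+1}}\partial_wF(t_{k+1},\xi_{t_{k+1}},W_r)\,\eta^N_r(\bar U_r)W_r\,dr.$$

The coefficients of $F$ are linear combinations of the $F(\cdot,\cdot,w)$ with $w\in I$. They therefore have the continuity noted above, and we can let the mesh go to zero. The equality cases follow by changing signs. ∎

### 2.4 Thinned branching systems

A *configuration* $y$ is a finite unordered list of points, and functions of configurations are symmetric measurable functions on $\bigsqcup_kE^k$. We write $|y|$ for the size, $+$ for superposition and $*$ for the associated convolution of measures. Since $b-d=\bar U$, the mean semigroup of $Z$ is $Q_{s,t}$.

Fix a terminal time, and retain each individual then alive independently, with a probability which may depend on its position. Let $\kappa_s(x)$ be the law of the retained descendants of an individual located at $x$ at time $s$, *restricted to nonempty configurations*. Let $p_s(x)$ be its total mass.

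**Lemma 2.2.** *For bounded $\varphi$, the function $\Psi_s(y)=\big(\kappa_s(y_1)*\dots*\kappa_s(y_k)\big)(\varphi)$ satisfies*

$$\mathcal L\Psi(y)=-\sum_{j=1}^k\big[(\bar U-2bp)(y_j)\,\Psi(y)+b(y_j)\,\Psi(y+y_j)\big].$$

*In particular $\mathcal Lp=-(\bar U-bp)p$.*

**Proof.** The quantity $\Psi_s(y)$ is the expectation of $\varphi$ on the event that each of the $k$ founders has a retained descendant. Decompose according to the first birth or death. A death contributes nothing. A birth at $y_j$ replaces the factor $\kappa$ by $\kappa*\kappa+2(1-p)\kappa$. Thus (5) holds with

$$c=-\sum_j(b+d)(y_j),\qquad g=\sum_jb(y_j)\big[\Psi(y+y_j)+2(1-p(y_j))\Psi(y)\big].$$

The formula follows from $b-d=\bar U$. The last assertion is the case $k=1$, $\varphi=1$. ∎

## 3 Evolution of the thinned populations

Let $\mathbf P^{N,n}_T$ be the law of the ancestral lines of $\xi^1_T,\dots,\xi^n_T$. Start $Z$ from $\xi_0$, and let $\mathbf B^{N,n}_T$ be the law of the ancestral lines of $n$ individuals drawn uniformly without replacement from $Z_T$. When $|Z_T|<n$, the sample is given a cemetery value. The goal of this section is the following.

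**Theorem 3.1.** *Assume (2) and either (I) or (D). There is a constant $C$, depending only on an upper bound for $\beta$, such that for all $1\le n\le N$,*

$$\big\|\mathbf P^{N,n}_T-\mathbf B^{N,n}_T\big\|\le C\,\frac{n(1+uT)}N.$$

By subsection 2.2, it is enough to compare the positions at time $T$ on a general state space. In this section $C$ depends only on $\beta$ and may change from line to line. We assume

$$n\tau\le N/(1536\beta^4),\tag{6}$$

since otherwise there is nothing to prove. For given $t$ and $x\in E^N$, we abbreviate $K_{ij}=K_t(x_i,x_j)$, $b_j=b_t(x_j)$ and so on, and we put

$$b^N_j=\frac1N\sum_{i\ne j}K_{ij},\qquad d^N_j=\frac1N\sum_{i\ne j}K_{ji}.$$

### 3.1 Estimates on three particles

For $k\le N$, let $\mu^k_t(f)=\mathbb E[W_t^kf(\xi^1_t,\dots,\xi^k_t)]$. On $E^k$, let

$$\mathcal C_tf(y)=\sum_{i\ne j}K_t(y_i,y_j)\big(f(y^{i,j})-f(y)\big).$$

The next identity is a form of [6, proposition 3.4], written for a general kernel. It does not use (6).

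**Lemma 3.2.** *The process $W_t\,\eta^N_t(Q_{t,T}1)$ is a martingale, and*

$$\mu^k_t=\mu^k_0Q_{0,t}^{\otimes k}+\frac1N\int_0^t\mu^k_s\,\mathcal C_s\,Q_{s,t}^{\otimes k}\,ds.\tag{7}$$

*In particular $\mu^1_t=\eta_t$.*

**Proof.** Let $A_f(x)$ be the average of $f(x_I)$ over the $k$-tuples $I$ of distinct indices. In $\widehat{\mathcal L}A_f$, the terms with $i,j\in I$ give $A_{\mathcal Cf}/N$.

In the gain terms with $i\in I$ and $j\notin I$, exchange the names of $i$ and $j$. Together with the loss terms, they then multiply $f(x_I)$ by

$$\frac1N\sum_{i\in I,\,j\notin I}(K_{ji}-K_{ij})=\frac1N\sum_{i\in I}\sum_{j=1}^N(U_i-U_j)=\sum_{i\in I}\bar U_i-k\,\eta^N(\bar U).$$

Apply lemma 2.1(c) on $[0,t]$ to $w^kA_{f_s}(x)$, with $f_s=Q^{\otimes k}_{s,t}f$. The first term above is cancelled by $\mathcal Lf_s$, and the second by the derivative in $w$. This gives (7). For $k=1$ we have $\mathcal C=0$, whence the martingale. ∎

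Fix a finite grid of $[0,T]$ containing $0$ and $T$, with mesh at most $(\log2)/u$. Let $\Omega_0$ be the event that $W\in[1/(2\beta),2\beta]$ at all grid times. Let $\sigma$ be the first grid time at which this fails, with $\sigma=T$ on $\Omega_0$. Since $\log W$ is $u$-Lipschitz,

$$W_t\in I:=[1/(4\beta),4\beta]\qquad\text{for }t\le\sigma.$$

Define the functions of $(t,x,w)$

$$\hat b=b+\frac{u\tau}N,\qquad\delta_j=b^N_j-\frac{b_j}w,\qquad D=\frac1N\sum_j\frac{\delta_j^2+ub^N_j/N}{\hat b_j}.$$

For such functions, a subscript $t$ denotes evaluation at $(t,\xi_t,W_t)$.

**Lemma 3.3.** *We have $\mathbb P(\Omega_0^c)\le C\tau/N$, and $\mathbb E[D_t\mathbf 1_{t<\sigma}]\le Cu\tau/N$ for all $t\le T$.*

**Proof.** For $k\le3$, the operator $\mathcal C_sQ_{s,t}^{\otimes k}$ has norm at most $Cu$. As $\tau\le N$, identity (7) and Gronwall's lemma give $\mu^k_t(1)\le C$.

Under (I), $\mu^k_0=\eta_0^{\otimes k}$. Under (D), comparing sampling with and without replacement gives

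$$\mu^k_0(f)=\eta_0^{\otimes k}(f)+\frac1N\sum_{i<j}\int\big(f(y)-f(y^{i,j})\big)\,\eta_0^{\otimes k}(dy)+O(\|f\|_\infty/N^2).$$

In both cases, (7) yields $\|\mu^k_t-\eta_t^{\otimes k}\|\le C\tau/N$. In particular $\mathbb E(W_t-1)^2\le C\tau/N$. On $\Omega_0^c$, the martingale of lemma 3.2 leaves $[1/2,2]$ at a grid time. Its final value is $W_T$, so Doob's inequality gives the first assertion.

Inserting the estimate on $\mu^3_s$ back into (7), we get

$$\mu^3_t=\eta_t^{\otimes3}+\nu_{12}+\nu_{13}+\nu_{23}+O(\tau^2/N^2)\tag{8}$$

in total variation. Here $\nu_{ij}$ collects the first order terms involving the pair $\{i,j\}$. It is the product of $\eta_t$, in the remaining coordinate, with a signed measure on the coordinates $i,j$. The variation of this signed measure has both marginals at most $C(\tau/N)\eta_t$, because $K\le u$, $Q_{s,t}1\le\beta$ and $\eta_sQ_{s,t}=\eta_t$.

Omit the time $t$ and set

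$$g(x,y)=\frac{K(x,y)+b(y)}{\hat b(y)},\qquad f(x_1,x_2,x_3)=\frac{\big(K(x_1,x_3)-b(x_3)\big)\big(K(x_2,x_3)-b(x_3)\big)}{\hat b(x_3)}.$$

Then

$$\eta_t^{\otimes2}(g)\le2,\qquad g\le2N/\tau,\qquad\eta_t^{\otimes3}(f)=0,\qquad|f|\le u\min\big(g(x_1,x_3),g(x_2,x_3)\big).$$

It follows that $\mu^3_t(g(x_1,x_3))\le C$. Under each $|\nu_{ij}|$, one of the pairs $(x_1,x_3)$, $(x_2,x_3)$ has marginal at most $C(\tau/N)\eta_t^{\otimes2}$. So (8) gives $|\mu^3_t(f)|\le Cu\tau/N$.

Finally $b^N_j-b_j=\frac1N\sum_{i\ne j}(K_{ij}-b_j)-b_j/N$. Expanding the square of the sum, we obtain

$$\mathbb E\Big[\frac{W_t^3}N\sum_j\frac{(b^N_j-b_j)^2+ub^N_j/N}{\hat b_j}\Big]\le2|\mu^3_t(f)|+\frac{3u}N\mu^3_t(g)+\frac{2u}{N^2}\le\frac{Cu\tau}N.$$

On $\{t<\sigma\}$ we have $W_t\ge1/(4\beta)$ and $\delta_j^2\le2(b^N_j-b_j)^2+Cu\hat b_j(W_t-1)^2$. The second assertion follows. ∎

### 3.2 Actions of the generators

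Let $0<\theta\le\theta_*:=1/(8\beta^2\tau)$. Denote by $z^\theta$ the configuration obtained by retaining each point of $z$ independently with probability $\theta$. We use lemma 2.2 with this thinning at time $T$ and a function $|\varphi|\le1$.

By (5), $p_t(x)=\theta\,\mathbb E_{t,x}\exp\int_t^T(\bar U-bp)$. This gives first the upper bound and then the lower bound in

$$\theta/(2\beta)\le p\le\beta\theta.$$

Put $v_t(y)=\Psi_t(y)/\prod_jp_t(y_j)$. Then $|v|\le1$ and $v_T=\varphi$.

For $(t,x,w)$ with $w\in I$, set $q_j=wp_t(x_j)$, so that

$$\theta/(8\beta^2)\le q_j\le4\beta^2\theta\le1/2.\tag{9}$$

Let the $\varepsilon_j$ be independent Bernoulli variables with parameters $q_j$, and let $Y$ be the configuration of those $x_j$ for which $\varepsilon_j=1$. Brackets $\langle\cdot\rangle$ denote the expectation over the $\varepsilon_j$, and $\langle\psi\rangle$ stands for $\langle\psi_t(Y)\rangle$. By the branching property,

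$$\mathbb E\langle v\rangle_0=\mathbb E\varphi(Z_T^\theta),\qquad\text{while}\qquad\langle v\rangle_T=\mathbb E\big[\varphi(\xi_T^{\theta W_T})\,\big|\,\xi\big]\ \text{ on }\Omega_0.\tag{10}$$

So $\langle v\rangle$ interpolates between the two models.

Introduce the commuting operators

$$\nabla_j\psi(y)=\psi(y+x_j)-\psi(y),\qquad a_j=q_j\nabla_j,\qquad\Pi=\prod_j(1+a_j).$$

Let $\Pi_j$ and $\Pi_{ij}$ be the same product with the indicated factors omitted. Then $\langle\psi\rangle=\Pi\psi(\emptyset)$. Define

$$\mathcal R\psi=\Big[\sum_j\delta_ja_j^2\,\Pi_j-\frac1N\sum_{i\ne j}K_{ij}\,a_i(a_j+a_j^2)\,\Pi_{ij}\Big]\psi(\emptyset),\tag{11}$$

$$\Gamma=\Big\langle\sum_j\varepsilon_jb_jp_j\,(\nabla_jv(Y))^2\Big\rangle.$$

**Proposition 3.4.** *We have*

$$\mathbb E\langle v\rangle_\sigma-\mathbb E\langle v\rangle_0=\mathbb E\int_0^\sigma(\mathcal Rv)_t\,dt,\qquad\mathbb E\langle v^2\rangle_\sigma-\mathbb E\langle v^2\rangle_0\ge\mathbb E\int_0^\sigma\big(\Gamma+\mathcal R(v^2)\big)_t\,dt.$$

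**Proof.** We compute the three terms of lemma 2.1(c).

*Mutation.* Put $\gamma=\bar U-bp$. For $A\subset\{1,\dots,N\}$, let $p_A=\prod_{j\in A}p_j$ and evaluate $v$ at $x_A$. Lemma 2.2 reads

$$\mathcal L(p_Av)=-p_A\sum_{j\in A}(\gamma_j+b_jp_j\nabla_j)v,\qquad\mathcal Lp_A=-p_A\sum_{j\in A}\gamma_j.$$

Lemma 2.1(b) and the identity $2v\nabla_jv=\nabla_j(v^2)-(\nabla_jv)^2$ give

$$\mathcal L(p_Av^2)\ge-p_A\sum_{j\in A}(\gamma_j+b_jp_j\nabla_j)(v^2)+p_A\sum_{j\in A}b_jp_j(\nabla_jv)^2.$$

Multiply by the nonnegative function $w^{|A|}\prod_{j\notin A}(1-wp_j)$, use lemma 2.1(a) and sum over $A$. Distinguishing $j\in A$ from $j\notin A$, the index $j$ contributes the operator

$$-q_j\big[(1+\nabla_j)(\gamma_j+b_jp_j\nabla_j)-\gamma_j\big]\Pi_j=-\big(\bar U_ja_j+b_ja_j^2/w\big)\Pi_j.$$

Hence

$$\mathcal L\langle v\rangle=-\sum_j\big(\bar U_ja_j+b_ja_j^2/w\big)\Pi_j\,v(\emptyset).$$

Likewise $\mathcal L\langle v^2\rangle$ is at least the same expression for $v^2$, plus $\Gamma$.

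*Selection.* Replacing $x_i$ by $x_j$ changes $\Pi$ by $(a_j-a_i)(1+a_j)\Pi_{ij}$, and

$$(a_j-a_i)(1+a_j)=(a_j+a_j^2)(1+a_i)-a_i(1+a_j)-a_i(a_j+a_j^2).$$

Therefore

$$\widehat{\mathcal L}\Pi=\sum_j\big[(b^N_j-d^N_j)a_j+b^N_ja_j^2\big]\Pi_j-\frac1N\sum_{i\ne j}K_{ij}\,a_i(a_j+a_j^2)\Pi_{ij}.$$

*Normalization.* We have $\eta^N(\bar U)\,w\,\partial_w\Pi=\eta^N(\bar U)\sum_ja_j\Pi_j$.

By (2), $b^N_j-d^N_j=\bar U_j-\eta^N(\bar U)$. So the terms $a_j\Pi_j$ cancel in the sum of the three contributions, and what remains is (11). ∎

### 3.3 An energy estimate

A direct bound on (11) is of order $uN\theta^2$. With $\theta$ close to $n/N$, this would only give back $n^2/N$. The next result gains a factor $N\theta$.

**Proposition 3.5.** *For $\theta\le\theta_*$ and $|\varphi|\le1$, we have $\big|\mathbb E\langle v\rangle_\sigma-\mathbb E\langle v\rangle_0\big|\le C\tau\theta$.*

**Proof.** The variables $s_j=(\varepsilon_j-q_j)/(1-q_j)$ are independent and centered, with variances at most $2q_j\le1$. Averaging over $\varepsilon_j$ alone, one checks that

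$$a_j\psi(y)=\big\langle s_j\,\psi(y+\varepsilon_jx_j)\big\rangle,\qquad a_j^2\psi(y)=q_j\big\langle(\varepsilon_j\nabla_j-s_j)\psi(y+\varepsilon_jx_j)\big\rangle.$$

Substituting in (11) gives the integration by parts formula

$$\mathcal R\psi=\Big\langle\sum_jc_jq_j\varepsilon_j\nabla_j\psi(Y)\Big\rangle-\langle S\,\psi(Y)\rangle,\tag{12}$$

where

$$c_j=\delta_j-\frac1N\sum_{i\ne j}K_{ij}s_i,\qquad S=\sum_j\delta_jq_js_j+\frac1N\sum_{i\ne j}K_{ij}(1-q_j)s_is_j.$$

Let $\psi$ be $v$ or $v^2$. In both cases $|\psi|\le1$ and $|\nabla_j\psi|\le2|\nabla_jv|$.

Consider the second term of (12). The $s_j$ and the products $s_is_j$ with $i<j$ are orthogonal, and $\hat b\le2u$. So by (9),

$$\langle S^2\rangle\le C\theta^3\sum_j\delta_j^2+Cu^2\theta^2\le Cu\theta^3ND+Cu^2\theta^2.$$

By lemma 3.3 and $\theta\tau\le1$, we deduce $\mathbb E\int_0^\sigma\langle|S|\rangle_t\,dt\le C\tau\theta$.

For the first term, $c_j$ is independent of $\varepsilon_j$ and $\langle c_j^2\rangle\le\delta_j^2+ub^N_j/N$. By the Cauchy-Schwarz inequality, the square of this term is at most

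$$\Big\langle\sum_j\varepsilon_j\hat b_jp_j(\nabla_j\psi)^2\Big\rangle\ \sum_j\frac{q_j^3\langle c_j^2\rangle}{\hat b_jp_j}\ \le\ C\,(\Gamma+u\tau\theta^2)\ \theta^2ND.$$

Set $\Gamma^*=\mathbb E\int_0^\sigma\Gamma_t\,dt$, which is finite. Lemma 3.3 gives $N\,\mathbb E\int_0^\sigma D_t\,dt\le C\tau^2$. Applying the Cauchy-Schwarz inequality again, we obtain

$$\mathbb E\int_0^\sigma|\mathcal R\psi|_t\,dt\le C\tau\theta\sqrt{1+\Gamma^*}.\tag{13}$$

Take $\psi=v^2$ and use the inequality of proposition 3.4. It gives $\Gamma^*\le1+C\sqrt{1+\Gamma^*}$, hence $\Gamma^*\le C$. The result is then (13) for $\psi=v$. ∎

### 3.4 Proof of theorem 3.1

Let $|f|\le1$ on $E^n$. Let $\Phi(z)$ be the mean of $f$ over the ordered samples of size $n$ from $z$, with $\Phi(z)=0$ if $|z|<n$. It suffices to prove

$$|\mathbb E\Phi(\xi_T)-\mathbb E\Phi(Z_T)|\le Cn\tau/N,\tag{14}$$

since the case $f=1$ controls the mass of the cemetery.

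Take $\varphi(z)=\Phi(z)\mathbf 1_{|z|<2n}$, and let $h=\sum_{k=n}^{2n-1}1/k\in[1/2,1]$. For a fixed $z$, we have $\mathbb E\varphi(z^\theta)=\Phi(z)\,\mathbb P(n\le|z^\theta|<2n)$. Moreover, differentiation in $a\in[0,1]$ shows that

$$\int_0^a\mathbb P(|z^\theta|=k)\,\frac{d\theta}\theta=\frac1k\,\mathbb P(|z^a|\ge k).$$

Consequently

$$\Big|\int_0^a\mathbb E\varphi(z^\theta)\,\frac{d\theta}\theta-h\,\Phi(z)\Big|\le\mathbb P(|z^a|<2n).\tag{15}$$

This is a truncated form of Lambert's identity [18]. Its interest here is that $d\theta/\theta$ is invariant under dilations, so the random factor $W_T$ in (10) will disappear.

A sum of independent Bernoulli variables with total mean $m$ is smaller than $2n$ with probability at most $e^{2n-m/2}$. Put $\alpha=1/(48\beta^2)$ and $\theta_1=4n/(\alpha N)$. Then $\theta_1\le\theta_*$ by (6). For $\theta\ge\theta_1$, a sum $\Sigma$ of at least $N-2$ independent Bernoulli variables with parameters at least $\theta/(8\beta^2)$ satisfies

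$$\mathbb P(\Sigma<2n)\le e^{-\alpha N\theta/2}.\tag{16}$$

Now $v_t(y)=0$ when $|y|\ge2n$. So (9), (11) and (16) give $|\mathcal Rv|\le CuN\theta^2e^{-\alpha N\theta/2}$ for $\theta_1\le\theta\le\theta_*$. We use this bound above $\theta_1$ and proposition 3.5 below it:

$$\int_0^{\theta_*}\big|\mathbb E\langle v\rangle_\sigma-\mathbb E\langle v\rangle_0\big|\,\frac{d\theta}\theta\le C\tau\theta_1+\frac{CuT}N\le\frac{Cn\tau}N.\tag{17}$$

It remains to identify the two ends of the interpolation.

*At time $0$.* The size of $Z_T^{\theta_*}$ is at least the number of founders having a retained descendant. Given $\xi_0$, (16) applies to this number. Since $e^{-\alpha N\theta_*/2}\le C\tau/N$, formulae (10) and (15) give

$$\int_0^{\theta_*}\mathbb E\langle v\rangle_0\,\frac{d\theta}\theta=h\,\mathbb E\Phi(Z_T)+O(\tau/N).$$

*On $\Omega_0$.* Change $\theta W_T$ into $\theta$, and use (15) with $a=\theta_*W_T\in[\theta_*/(2\beta),1]$. By (16),

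$$\int_0^{\theta_*}\langle v\rangle_\sigma\,\frac{d\theta}\theta=h\,\Phi(\xi_T)+O(\tau/N).$$

*On $\Omega_0^c$.* The quantity $\langle v\rangle$ is the mean of $\varphi$ over a random configuration of mean size $w\theta\sum_jQ_{t,T}1(x_j)\le CN\theta$. As $\varphi$ vanishes below size $n$, we have $|\langle v\rangle|\le CN\theta/n$. For $\theta\ge\theta_1$, (16) also gives $|\langle v\rangle|\le e^{-\alpha N\theta/2}$. Hence $\int_0^{\theta_*}|\langle v\rangle_\sigma|\,d\theta/\theta\le C$. By lemma 3.3, the event $\Omega_0^c$ therefore contributes $O(\tau/N)$.

Together with (17), these three estimates prove (14). ∎

**Remarks 3.6.**

a) Condition (D) and the Markov property give a statement on the recent past which is uniform in time, without any mixing. Given $\xi_{T-S}$, the genealogy of the sample over $[T-S,T]$ is within $C(uS)\,n/N$ of that of the branching system started from $\xi_{T-S}$, with rates computed from its empirical measure.

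b) The constant is uniform over all models with a given bound on $\beta$. So any test or estimator based on the genealogy of the sample has the same risk in the two models, for a bounded loss, up to $O(n\tau/N)$.

## 4 Optimality

**Theorem 4.1.**

*(i) Let $E=\{-1,1\}$, with no mutation, $U=0$ and i.i.d. uniform initial positions, so that $\beta=1$. There is a universal $c>0$ such that, for all $T\ge1$ and $2\le n\le N$, at least one of the kernels $K\equiv1$ and $K'(x,y)=1+xy$ satisfies*

$$\|\mathbf P^{N,n}_T-\mathbf B^{N,n}_T\|\ge c\min(1,nT/N).$$

*(ii) Let $K\equiv1$, with any mutation. Along any sequence with $N\to\infty$, $T\ge2$ and $1\le n\le N$, the distance $\|\mathbf P^{N,n}_T-\mathbf B^{N,n}_T\|$ tends to zero if and only if $nT/N\to0$.*

Thus the rate is optimal for the class (2). For the kernels of [6] we claim only the optimality of the threshold.

In both proofs we use that, for $K\equiv1$, the ancestry of the sample is Kingman's coalescent with pair rate $2/N$, independent of the positions. Let $A$ be the number of distinct ancestors of the sample at time $0$.

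### 4.1 The rate

Both kernels have $b=d=1$, hence the same $\mathbf B^{N,n}_T$. So it is enough to bound from below the distance between the two laws of $(\xi^1_T,\dots,\xi^n_T)$. Under $K'$ these signs are i.i.d. Under $K$ they are constant on the blocks of the coalescent, of sizes $n_1,\dots,n_A$, and independent between blocks.

Let $\epsilon=nT/N\le1$ and $y=1/(3\sqrt n)$. The two expectations of $\cos(y\sum_ix_i)$ are $(\cos y)^n$ and $\mathbb E\prod_a\cos(yn_a)$.

The function $-x^{-2}\log\cos x$ increases on $(0,1]$, and $\sum_an_a^2\ge n+2(n-A)$. So when all the $n_a$ are at most $3\sqrt n$,

$$(\cos y)^n-\prod_a\cos(yn_a)\ge(\cos y)^n\big(1-(\cos y)^{2(n-A)}\big)\ge c\,\frac{n-A}n.$$

Furthermore $n-A\ge\sum_a\binom{n_a}2-\sum_a\binom{n_a}3$, and

$$\mathbb E\sum_a\binom{n_a}2=\binom n2(1-e^{-2T/N})\ge cn\epsilon,\qquad\mathbb E\sum_a\binom{n_a}3\le\binom n3\frac{12T^2}{N^2}\le2n\epsilon^2.$$

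The last bound also gives $\mathbb P(\max_an_a>3\sqrt n)\le C\epsilon^2$. The two expectations therefore differ by at least $c\epsilon-C\epsilon^2$. This proves (i) when $\epsilon\le\epsilon_0$, for a small universal $\epsilon_0$.

Suppose now that $nT/N>\epsilon_0$. If $2T/N\le\epsilon_0$, keep only $n'\ge2$ signs, with $n'T/N\in[\epsilon_0/2,\epsilon_0]$. Otherwise the test function $x_1x_2$ gives the difference $1-e^{-2T/N}\ge1-e^{-\epsilon_0}$. ∎

### 4.2 The threshold

Sufficiency is theorem 3.1. Assume that the distance tends to zero while $nT/N$ does not.

The extinction probability $(T/(1+T))^N$ of $Z$ must vanish, so $T/N\to0$. The distance also tends to zero for all smaller sample sizes. Decreasing $n$ and extracting a subsequence, we may thus assume

$$n\to\infty,\qquad c_N:=nT/N\to c\in(0,1],\qquad1/T\to\iota\in[0,1/2].$$

We show that $A^*=\big(A-n/(1+c_N)\big)/\sqrt n$ has different limit laws in the two models.

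For the particle system we follow Griffiths [12]. With i.i.d. standard exponential variables $\mathbf e_j$,

$$\mathbb P(A\le k)=\mathbb P\Big(\sum_{j=k+1}^n\frac{N\mathbf e_j}{j(j-1)}\le T\Big).$$

The sum has mean $N(1/k-1/n)$ and variance equivalent to $N^2(k^{-3}-n^{-3})/3$. By Lyapunov's theorem, $A^*$ is asymptotically centered normal with variance

$$\frac{c+c^2+c^3/3}{(1+c)^4}.\tag{18}$$

For $Z$, give the individuals at time $T$ independent uniform marks in $[0,1]$, and sample those with the $n$ smallest marks. Let $M_i(\theta)$ be the number of descendants of founder $i$ with mark at most $\theta$. It is nonzero with probability $\theta/(1+\theta T)$, and it is then geometric with mean $1+\theta T$. In particular $\mathbb EM_i=\theta$ and $\mathbb EM_i^2=\theta+2T\theta^2$.

Put $M(\theta)=\sum_iM_i(\theta)$, $A(\theta)=\sum_i\mathbf 1_{M_i(\theta)>0}$ and $\theta_0=n/N$. Between $\theta_0$ and $\theta_0(1+y/\sqrt n)$, the increments of these two processes have variances $O(\sqrt n)$. Their means are respectively $y\sqrt n$ and $y\sqrt n(1+c_N)^{-2}+O(1)$. Both processes are monotone, so the increments equal their means up to $o_{\mathbb P}(\sqrt n)$, locally uniformly in $y$.

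Since $M(\theta_0)-n=O_{\mathbb P}(\sqrt n)$, we may evaluate at the $n$-th mark. This gives

$$A=A(\theta_0)-(1+c)^{-2}\big(M(\theta_0)-n\big)+o_{\mathbb P}(\sqrt n).$$

The main term is, up to a constant, a sum of $N$ i.i.d. variables with third absolute moments $O(\theta_0)$. So $A^*$ is asymptotically centered normal with variance

$$\frac1{1+c}-\frac2{(1+c)^2}+\frac{1+2c}{(1+c)^4}-\frac{\iota c^3}{(1+c)^4}=\frac{c+c^2+(1-\iota)c^3}{(1+c)^4}.$$

This differs from (18) because $1-\iota\ge1/2$, a contradiction. ∎

## 5 The whole population

In this section we assume (I), and that the kernel is *additive*:

$$K_t(x,y)=V^-_t(x)+V^+_t(y),\qquad V^\pm\ge0,\qquad U=V^+-V^-.$$

With $\lambda^\pm_t=\eta_t(V^\pm_t)$, the rates (3) are $b=V^++\lambda^-$ and $d=V^-+\lambda^+$.

We now start $Z$ from a Poisson point process of intensity $N\eta_0$, so that its families form a Poisson process. Let $\mathbf C^N_T$ be the law of its ancestral lines at time $T$, in random order, conditioned on $|Z_T|=N$.

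**Theorem 5.1.** *For an additive kernel satisfying (2), under (I), and with the convention $0/0=0$,*

$$\mathrm{Ent}\big(\mathbf P^{N,N}_T\,\big|\,\mathbf C^N_T\big)\le1+3uT+N\sum_\pm\int_0^T\frac{\mathbb E\big(\eta^N_t(V^\pm_t)-\lambda^\pm_t\big)^2}{\lambda^\pm_t}\,dt.$$

*The right-hand side is bounded by a constant depending only on $uT$.*

Recall the entropy inequality

$$\mu(B)\le\frac{\mathrm{Ent}(\mu|\nu)+\log2}{\log(1/\nu(B))}.\tag{19}$$

It shows that, for fixed $T$, every property which holds with probability tending to one for the conditioned forest does so for the entire genealogy of the particles.

The bound is linear in $T$ whenever the $\lambda^\pm$ which are not identically zero are bounded below and the mean square errors are $O(1/N)$ uniformly in time. See [4, 20] for settings where the latter is known.

From now on, $\xi_t$ and $Z_t$ denote configurations of ancestral lines, and functions on $E$ are applied to their present positions.

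### 5.1 Adding one line to a forest

Let $z$ be a configuration of lines up to time $t$, and let $h\ge0$. Set

$$\mathcal I_s[h](z)=\int_s^t\sum_{y\in z[r]}h_r(y)\,dr,$$

where $z[r]$ lists the positions of the distinct ancestors of $z$ at time $r$. Formally, group the lines whose tags agree on $[0,r]$, and take in each group the maximum of $h_r$ over their positions at time $r$. Then $\mathcal I_s[h]$ is measurable, and it can only increase when a line is added.

Let $\pi_{s,t}\phi(x)$ be the expectation of $\phi(y)$ on the event that an individual at $x$ at time $s$ has exactly one descendant $y$ at time $t$. Considering the event of no birth and no death, and using $-(b+d)=\bar U-2b$, we get for $\phi\ge0$

$$e^{-2uT}Q_{s,t}\phi\le\pi_{s,t}\phi\le Q_{s,t}\phi.\tag{20}$$

The next lemma computes the Papangelou intensity of the forest.

**Lemma 5.2.** *For bounded $\phi\ge0$, let*

$$\Lambda_t(z,\phi)=N\eta_0\pi_{0,t}\phi+\mathcal I_0[2b\,\pi_{\cdot,t}\phi](z).$$

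*Then for every $G\ge0$,*

$$\mathbb E\sum_{y\in Z_t}\phi(y)\,G(Z_t-y)=\mathbb E\big[\Lambda_t(Z_t,\phi)\,G(Z_t)\big].\tag{21}$$

*Moreover $\Lambda_t(z,\phi)$ is nondecreasing in $z$, and it is at least $Ne^{-2uT}\eta_t(\phi)$.*

**Proof.** For small $\epsilon\ge0$, retain each individual at time $t$ with probability $\rho=1-\epsilon\phi$. Let $\kappa^\epsilon$ and $p^\epsilon$ be the corresponding objects of lemma 2.2. By that lemma and (5),

$$\kappa^\epsilon_s(x)(G)=\mathbb E_{s,x}\Big[e^{\int_s^t(\bar U-2bp^\epsilon)}(\rho G)(X_t)+\int_s^te^{\int_s^r(\bar U-2bp^\epsilon)}b_r(X_r)\,\kappa^\epsilon_r(X_r)^{*2}(G)\,dr\Big],$$

where $X$ is now the process of lines. Put $h=2b(p^0-p^\epsilon)\ge0$. We claim that

$$\kappa^\epsilon_s(x,dz)=\prod_{y\in z}\rho(y)\ e^{\mathcal I_s[h](z)}\,\kappa^0_s(x,dz).$$

For $|z|=1$ this is read from the first term. For larger sizes, use the second term and induction. The two independent subfamilies $z',z''$ born at time $r$ are nonempty, hence smaller than $z$. Their tags separate immediately, so that almost surely

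$$\mathcal I_s[h](z'+z'')=\int_s^rh_{r'}(X_{r'})\,dr'+\mathcal I_r[h](z')+\mathcal I_r[h](z'').$$

This proves the claim.

The nonempty retained families form a Poisson process with intensity $N\eta_0\kappa^\epsilon_0$, and distinct families separate at time $0$. So the retained configuration has the following density with respect to the law of $Z_t$:

$$\prod_{y\in z}\rho(y)\ \exp\big(N\eta_0(p^0_0-p^\epsilon_0)+\mathcal I_0[h](z)\big).$$

Test this against $G(z)/\prod_{y\in z}\rho(y)$, with $G$ bounded and supported on a single size. Expanding according to the number of discarded individuals gives

$$\mathbb EG(Z_t)+\epsilon\,\mathbb E\sum_{y\in Z_t}\phi(y)G(Z_t-y)+O(\epsilon^2).$$

On the other hand, $p^0_s-p^\epsilon_s=\epsilon\,\pi_{s,t}\phi+O(\epsilon^2)$ uniformly. Comparing the terms of order $\epsilon$ gives (21), and a general $G$ follows by monotone convergence. The last assertions follow from the monotonicity of $\mathcal I_0$ and from (20). ∎

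### 5.2 Proof of theorem 5.1

The argument is a pathwise variant of Yau's relative entropy method [21]. Put $m^\pm_t=\eta^N_t(V^\pm_t)$ and

$$\zeta^+_t(z)=\frac{\Lambda_t(z,1)}N,\qquad\zeta^-_t(z)=\frac{\Lambda_t(z,V^-_t)}{N\lambda^-_t},$$

with $\zeta^-_t=1$ if $\lambda^-_t=0$. Both functions are nondecreasing in $z$ and at least $e^{-2uT}$. When $\lambda^\pm_t=0$, the function $V^\pm_t$ vanishes almost surely on $Z_t$, and also on $\xi_t$ because $\mu^1_t=\eta_t$. The corresponding terms below are then zero.

Split the replacements of $i$ by $j$ into a type $+$, with rate $V^+_j/N$, and a type $-$, with rate $V^-_i/N$. Define a weight $J$ by $J_0=1$ and the following two rules.

- At a replacement of type $\pm$, multiply $J$ by $1/\zeta^\pm_t(z-z_i)$, where $z$ is the configuration just before it.
- Between replacements, $\frac d{dt}\log J_t=c_t(\xi_t)$, where $c=\sum_\pm\big[N\lambda^\pm(\zeta^\pm-1)-m^\pm\big]$.

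We claim that, for bounded $\psi$,

$$\mathbb E\big[\psi(Z_t);\,|Z_t|=N\big]=\mathbb P(|Z_0|=N)\ \mathbb E\big[J_t\,\psi(\xi_t)\big].\tag{22}$$

The two sides agree at $t=0$. The measures on the right solve the equation

$$\nu_t=\nu_0P_{0,t}+\int_0^t\nu_s\,\mathcal G_s\,P_{s,t}\,ds,$$

where $\mathcal G$ is the bounded kernel

$$\mathcal G\psi(z)=\frac1N\sum_{i\ne j}\Big[\frac{V^+_j}{\zeta^+(z-z_i)}+\frac{V^-_i}{\zeta^-(z-z_i)}\Big]\psi(z-z_i+z_j)+N\sum_\pm\big(\lambda^\pm\zeta^\pm-\lambda^\pm-m^\pm\big)\psi(z).$$

Here we used that the total replacement rate is $(N-1)(m^++m^-)$.

Now integrate $\mathcal G\psi$ against the measure on the left of (22). Three terms appear.

- By (21), the double sum gives $\mathbb E\big[\sum_{y\in Z_t}b(y)\psi(Z_t+y);\,|Z_t|=N-1\big]$.
- By (21) again, the term $N\sum_\pm\lambda^\pm\zeta^\pm$ gives $\mathbb E\big[\sum_{y\in Z_t}d(y)\psi(Z_t-y);\,|Z_t|=N+1\big]$.
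- The remaining term gives $-\mathbb E\big[\sum_{y\in Z_t}(b+d)(y)\psi(Z_t);\,|Z_t|=N\big]$.

These are exactly the gain and loss terms of the forward equation of $Z$ at size $N$. So both sides of (22) solve the same linear equation, and Gronwall's lemma proves the claim.

Take $\psi=e^f$ in (22) and apply Jensen's inequality. Both laws being exchangeable, the variational formula for the entropy yields

$$\mathrm{Ent}\big(\mathbf P^{N,N}_T\,\big|\,\mathbf C^N_T\big)\le\log\frac{\mathbb P(|Z_T|=N)}{\mathbb P(|Z_0|=N)}-\mathbb E\log J_T.\tag{23}$$

The number of families of size one is Poisson with mean at least $Ne^{-2uT}$, and it is independent of the other families. A Poisson law of mean $m$ has no atom larger than $m^{-1/2}$. Hence

$$\sup_k\mathbb P(|Z_T|=k)\le e^{uT}/\sqrt N.\tag{24}$$

Since $\mathbb P(|Z_0|=N)\ge1/(e\sqrt N)$, the first term of (23) is at most $1+uT$.

For the second term, compensate the jumps, which is legitimate since $\log\zeta^\pm$ is bounded below. Using $\zeta^\pm(z-z_i)\le\zeta^\pm(z)$, we get

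$$-\mathbb E\log J_T\le\sum_\pm\mathbb E\int_0^T\big[(N-1)m^\pm\log\zeta^\pm-N\lambda^\pm(\zeta^\pm-1)+m^\pm\big]\,dt.$$

No information on $\zeta^\pm$ is needed. Indeed, with $m'=(1-1/N)m$,

$$\sup_{\zeta>0}\big[m'\log\zeta-\lambda(\zeta-1)\big]=m'\log\frac{m'}\lambda-m'+\lambda\le\frac{(m'-\lambda)^2}\lambda\le\frac{(m-\lambda)^2}\lambda+\frac\lambda N.$$

As $\sum_\pm(\lambda^\pm+m^\pm)\le2u$, the announced inequality follows.

It remains to bound its right-hand side. Let $\eta_t(f)=0$ and $g_s=Q_{s,t}f$. We have

$$|\mathcal C_s(g_s\otimes g_s)|(x,y)\le2u\big(g_s(x)^2+g_s(y)^2\big),\qquad g_s^2\le e^{uT}Q_{s,t}(f^2).$$

Since $e^{-uT}\le W\le e^{uT}$, the marginals of $\mu^2_s$ are at most $e^{uT}\eta_s$. So (7) gives $|\mu^2_t(f\otimes f)|\le C\eta_t(f^2)/N$, with $C$ depending only on $uT$. Adding the diagonal terms, we obtain $\mathbb E[\eta^N_t(f)^2]\le C\eta_t(f^2)/N$. For $f=V^\pm_t-\lambda^\pm_t$ we have $\eta_t(f^2)\le u\lambda^\pm_t$, which ends the proof. ∎

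### 5.3 Back to independent particles

When the mutation is regular enough, kinship cannot be detected with certainty from the present positions, even if all of them are observed.

**Corollary 5.3.** *Fix a model and a horizon as in theorem 5.1. Assume that, for some integrable function $\ell$ on $[0,T]$,*

$$\|Q_{s,T}f\|_\infty\le\ell(s)\,\|f\|_{L^2(\eta_T)}$$

*for all $s<T$ and all bounded $f$ on $E$. Then, for measurable sets $B_N\subset E^N$,*

$$\eta_T^{\otimes N}(B_N)\to0\quad\Longrightarrow\quad\mathbb P\big(\text{the vector of positions at time }T\text{ lies in }B_N\big)\to0.$$

For Brownian motion on the torus of dimension $k$, the density of $\eta_T$ is bounded below, and one can take $\ell(s)=C(T-s)^{-k/4}$. So the hypothesis holds for $k\le3$.

**Proof.** Constants may now depend on the model and on $T$. Let $\mu$ be the law of the $N$ final positions under $\mathbf C^N_T$. By theorem 5.1 and two applications of (19), it suffices to prove $\mathrm{Ent}(\mu|\eta_T^{\otimes N})\le C$.

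This entropy is the supremum, over the finite partitions of $E$, of the entropies of the cell labels. Fix a partition and discard its $\eta_T$-null cells, which are almost surely empty. Let $(f_l)$ be an orthonormal basis, in $L^2(\eta_T)$, of the centered functions which are constant on the cells. Extend $\Lambda_T$ linearly in $\phi$, and put $R=(\Lambda_T(Z_T,f_l))_l$.

By (21), the first $N-1$ lines $z$ and the cell $B$ of the last position have joint law

$$\frac{\Lambda_T(z,\mathbf 1_B)\,\mathbf 1_{|z|=N-1}\,\mathbb P(Z_T\in dz)}{N\,\mathbb P(|Z_T|=N)}.$$

Given $z$, the law of this cell has chi-square divergence $|R|^2/\Lambda_T(z,1)^2$ from $\eta_T$. By the chain rule, exchangeability and convexity, the entropy of the labels is at most $N$ times the mean of this divergence. It is therefore at most

$$\frac{e^{2uT}\,\mathbb E\big[|R|^2;\,|Z_T|=N-1\big]}{N\,\mathbb P(|Z_T|=N)}.\tag{25}$$

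Formula (21) with $G=1$ shows that $R$ is centered, so it is a compensated Poisson sum over the families. By (20), a family with $k$ members contributes a vector of norm at most $2uk\int_0^T\ell$. The family sizes have a finite second moment, by comparison with a Yule process.

Split the families at random into two independent halves, and write accordingly $R=R'+R''$ and $|Z_T|=M'+M''$. Then $\mathbb E|R'|^2\le CN$. The proof of (24) applies to each half, so

$$\mathbb E\big[|R'|^2;\,M'+M''=N-1\big]\le\mathbb E|R'|^2\ \sup_k\mathbb P(M''=k)\le C\sqrt N,$$

and likewise for $R''$.

Finally, the left-hand side of (23) is nonnegative, which forces $\mathbb P(|Z_T|=N)\ge c/\sqrt N$. Thus (25) is bounded uniformly in $N$ and in the partition. ∎
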